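# Escape and recurrence of a self-adaptive two-step inertial–viscosity algorithm for monotone inclusions without solutions

Claude

*Autonomous unpublished manuscript*

*2020 MSC:* 47H05, 47J25, 65K15

*Keywords:* Inclusion problem; Tseng's method; Viscosity approximation; Self-adaptive step size; Infeasibility detection

**Abstract.** Suantai, Chuasuk, Cholamjiak, Tan and Peeyada gave a strong convergence theorem for a two-step inertial–viscosity version of Tseng's method, assuming that the inclusion has a solution. We ask whether the iterates must tend to infinity when it has none. Let $\eta$ be the contraction constant, and let the viscosity weights satisfy $1/\delta_{r+1}-1/\delta_r\to1/a$ with $0<a\le\infty$. The answer is yes if $a(1-\eta)^{3/2}>5\eta$. It is no if $(1+a)(1-\eta)^{3/2}$ is smaller than an absolute constant. In that case we construct an inclusion in $\ell^2$ without solutions for which the iterates cluster strongly at every point of an infinite-dimensional subspace. The critical size of $a$ is therefore of order $(1-\eta)^{-3/2}$ as $\eta\to1$. For the weights $\delta_r=1/(1000r+1)$ used by those authors, the failure occurs with $\eta=0.87$.

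## 1. Introduction

Throughout, $\mathbb H$ is a real Hilbert space, $X:\mathbb H\to\mathbb H$ is monotone and Lipschitz continuous, and $Y:\mathbb H\to2^{\mathbb H}$ is maximal monotone. We consider the problem

$$\text{find }\hat t\in\mathbb H\text{ such that }0\in(X+Y)\hat t,\tag{1.1}$$

whose solution set is denoted by $\Psi$. It is often unknown in advance whether $\Psi$ is empty. One then wants an algorithm that converges when $\Psi\neq\emptyset$ and *escapes*, meaning $\|t_r\|\to\infty$, when $\Psi=\emptyset$.

Baillon, Bruck and Reich [2] proved that the orbits of an averaged mapping without fixed points escape. This covers the proximal point method and, for cocoercive $X$ and small steps, the forward–backward method. Nonexpansiveness alone is not enough. Edelstein [3] combined plane rotations into an affine isometry of $\ell^2$ with an unbounded orbit that returns arbitrarily close to its starting point. More recently, Park and Ryu [4] obtained rates of infeasibility detection for the Krasnosel'skii–Mann and Halpern iterations of a nonexpansive mapping.

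Tseng [5] dispensed with cocoercivity by using the step

$$z=(I+\vartheta Y)^{-1}(w-\vartheta Xw),\qquad y=z-\vartheta(Xz-Xw).\tag{1.2}$$

The mapping $w\mapsto y$ need not be nonexpansive, so the results above do not apply to it. Gibali and Thong [6] combined (1.2) with adaptive steps and Moudafi's viscosity technique [7]. Suantai et al. [1] added two inertial terms and a step rule of Liu–Yang type [8]. Their update is

$$t_{r+1}=\delta_rf(y_r)+(1-\delta_r)y_r,\tag{1.3}$$

where $f$ is an $\eta$-contraction. Their Theorem 3.6 gives strong convergence when $\Psi\ne\emptyset$, with no relation required between $\eta$ and $\{\delta_r\}$.

We determine how far this theorem can be completed when $\Psi=\emptyset$. Suppose that $1/\delta_{r+1}-1/\delta_r\to1/a$, as for $\delta_r=a/(r+b)$.

- The iterates escape if $a(1-\eta)^{3/2}>5\eta$ (Theorem 3.6).
- There is an absolute constant $c_0>0$ such that escape fails for some problem in $\ell^2$ and some affine $\eta$-contraction whenever $(1+a)(1-\eta)^{3/2}<c_0$. This holds for every admissible choice of the other parameters (Theorem 3.11).

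In this class of weights, escape therefore holds for all problems and all contractions exactly when $a=\infty$. This is the condition $\delta_{r+1}-\delta_r=o(\delta_r^2)$ of Lions [9]. It excludes the weights $1/(r+1)$, which Wittmann [10] showed to be admissible for Halpern's iteration on solvable problems. We know of no earlier published threshold of this kind.

We use several known ideas. Following a regularization path is classical; see [9], and [11] for a recent treatment of viscosity iterations with fixed points. Lemma 3.4 rests on the view of (1.2) as an inexact proximal step, due to Solodov and Svaiter [12]. Our example starts from Edelstein's rotations; for anchored iterations on a single rotation see also [13]. We recover the operators from a prescribed orbit by extension theorems, as in [14].

Section 2 collects the tools. Section 3 contains the algorithm and the proofs. Section 4 treats the weights used in the experiments of [1], and Section 5 concludes.

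## 2. Preliminaries

We write $s_+=\max\{s,0\}$ and denote the imaginary unit by $\mathrm i$.

**Definition 2.1.** A mapping $X$ defined on a subset of $\mathbb H$ is *$1/L$-cocoercive* if $L\langle Xs-Xt,s-t\rangle\ge\|Xs-Xt\|^2$ on that subset.

Such a mapping is monotone and $L$-Lipschitz continuous.

**Lemma 2.2** ([15]).

(i) *The sum of a maximal monotone operator and a monotone Lipschitz mapping on $\mathbb H$ is maximal monotone. If the sum is strongly monotone, it is surjective.*

(ii) *Let $A$ be maximal monotone. Then $\overline{\operatorname{ran}}A$ is convex. If $v_n\in Ax_n$, $v_n\to0$ and $\{x_n\}$ is bounded, then $A$ has a zero.*

(iii) *Every monotone subset of $\mathbb H\times\mathbb H$ lies in the graph of a maximal monotone operator.*

(iv) *Every $1/L$-cocoercive mapping has a $1/L$-cocoercive extension to $\mathbb H$.*

Part (iv) is the Kirszbraun–Valentine theorem applied to $I-2X/L$.

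**Lemma 2.3** ([16]). *Let $\gamma_r\in(0,1)$ with $\sum\gamma_r=\infty$, and let $\kappa_r\ge0$ be summable. Suppose that $s_r\ge0$ and*

$$s_r\le(1-\gamma_r)s_{r-1}+\gamma_r\nu_r+\kappa_r$$

*for large $r$. If $\limsup\nu_r\le d$ with $d\ge0$, then $\limsup s_r\le d$.*

The case $d>0$ follows by applying the usual case $d=0$ to $(s_r-d)_+$.

## 3. Main results

**Assumption 3.1.** $X$ is monotone and $L$-Lipschitz continuous, $Y$ is maximal monotone, and $f:\mathbb H\to\mathbb H$ is an $\eta$-contraction with $\eta\in[0,1)$. The set $\Psi$ may be empty.

**Assumption 3.2.** Let $\alpha,\beta,\vartheta_1>0$ and $\epsilon\in(0,1)$, and suppose that:

(i) $\rho_r\ge1$, $\rho_r\to1$, $\sigma_r\ge0$ and $\sum\sigma_r<\infty$;

(ii) $\delta_r\in(0,1)$, $\delta_r\to0$ and $1/\delta_{r+1}-1/\delta_r\to1/a$ for some $a\in(0,\infty]$;

(iii) $\varepsilon_r,\varpi_r\ge0$ and $\varepsilon_r+\varpi_r=o(\delta_r)$.

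**Algorithm 1** ([1]). Choose $t_{-1},t_0,t_1\in\mathbb H$. For $r\ge1$ compute

$$\alpha_r=\min\Big\{\frac{\varepsilon_r}{\|t_r-t_{r-1}\|},\alpha\Big\},\qquad\beta_r=\min\Big\{\frac{\varpi_r}{\|t_{r-1}-t_{r-2}\|},\beta\Big\},$$

$$\begin{aligned}
w_r&=t_r+\alpha_r(t_r-t_{r-1})+\beta_r(t_{r-1}-t_{r-2}),\\
z_r&=(I+\vartheta_rY)^{-1}(w_r-\vartheta_rXw_r),\\
y_r&=z_r-\vartheta_r(Xz_r-Xw_r),\\
t_{r+1}&=\delta_rf(y_r)+(1-\delta_r)y_r,\\
\vartheta_{r+1}&=\min\Big\{\frac{\epsilon\rho_r\|w_r-z_r\|}{\|Xw_r-Xz_r\|},\ \vartheta_r+\sigma_r\Big\}.
\end{aligned}$$

A quotient with zero denominator is read as $+\infty$.

**Remark 3.3.** Condition (ii) implies $r\delta_r\to a$, $\sum\delta_r=\infty$ and $\delta_{r-1}-\delta_r=(1/a+o(1))\delta_r^2$. The range $[1,\infty)$ printed in [1] for $\varepsilon_r$ and $\varpi_r$ is incompatible with their being $o(\delta_r)$. Condition (iii) covers the sequences actually used there.

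We use the notation

$$A=X+Y,\quad F=I-f,\quad\mu=1-\eta,\quad\iota_r=w_r-t_r,\quad v_r=(w_r-y_r)/\vartheta_r.$$

Then $v_r\in Az_r$ and $\|\iota_r\|\le\varepsilon_r+\varpi_r$. The mapping $F$ is $\mu$-strongly monotone, and $I-\delta_rF$ is $(1-\mu\delta_r)$-Lipschitz continuous.

### 3.1. Conditions for escape

Assumptions 3.1 and 3.2 are in force in this subsection.

**Lemma 3.4.** *The steps $\vartheta_r$ converge to some $\vartheta>0$. There are $r_1$ and $C$ such that, for all $r\ge r_1$ and all $x,v$ with $v\in Ax$,*

$$\|y_r-x\|^2\le\|w_r-x-\vartheta_rv\|^2+C\|v\|^2.\tag{3.1}$$

*Proof.* We have $\vartheta_r\ge\min\{\vartheta_1,\epsilon/L\}$, and $\vartheta_r-\sum_{j<r}\sigma_j$ is nonincreasing. Hence $\vartheta_r\to\vartheta>0$. Fix $\bar\epsilon\in(\epsilon,1)$ and put $e=z_r-y_r$. For large $r$ the step rule gives

$$\|e\|\le\epsilon\rho_r\frac{\vartheta_r}{\vartheta_{r+1}}\|w_r-z_r\|\le\bar\epsilon\|w_r-z_r\|.$$

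Put $h=\vartheta_r(v_r-v)$. Since $\langle h,z_r-x\rangle\ge0$,

$$\|w_r-x-\vartheta_rv\|^2=\|y_r-x+h\|^2\ge\|y_r-x\|^2+\|h-e\|^2-\|e\|^2.$$

Now $h-e=w_r-z_r-\vartheta_rv$. Minimizing over $d=\|w_r-z_r\|$, we find

$$\|h-e\|^2-\|e\|^2\ge(d-\vartheta_r\|v\|)^2-\bar\epsilon^2d^2\ge-\frac{\bar\epsilon^2\vartheta_r^2}{1-\bar\epsilon^2}\|v\|^2.\qquad\square$$

**Lemma 3.5.** *Put $\pi_{r,N}=\prod_{j=r}^{N-1}(1-\mu\delta_j)$. For $N>r_1$ and $v\in Ax$,*

$$\|y_N-x\|\le\pi_{r_1,N}\|y_{r_1}-x\|+\sum_{r=r_1+1}^N\pi_{r,N}\big(\|\delta_{r-1}Fx+\vartheta_rv\|+\|\iota_r\|\big)+\sqrt{CN}\,\|v\|.\tag{3.2}$$

*In particular, $\{t_r\}$ is bounded if $\Psi\neq\emptyset$.*

*Proof.* Since $w_r=(I-\delta_{r-1}F)y_{r-1}+\iota_r$, we have

$$\|w_r-x-\vartheta_rv\|\le(1-\mu\delta_{r-1})\|y_{r-1}-x\|+\|\delta_{r-1}Fx+\vartheta_rv\|+\|\iota_r\|.$$

Insert this into (3.1). Induction gives (3.2), because $\big((s+h\sqrt{r-1})^2+h^2\big)^{1/2}\le s+h\sqrt r$ for $s,h\ge0$. For the last assertion take $v=0$ and use the telescoping bound $\sum_r\pi_{r,N}\delta_{r-1}\le1/\mu$. $\square$

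By Lemma 2.3, terms of size $o(\delta_r)$ contribute $o(1)$ to the sum in (3.2). If $a<\infty$, then $\pi_{r,N}\to\tau^{a\mu}$ as $r/N\to\tau\in(0,1]$. Bounded convergence then gives

$$\delta_N\sum_{r=r_1+1}^N\pi_{r,N}\longrightarrow\frac a{1+a\mu}.\tag{3.3}$$

**Theorem 3.6.** *Let Assumptions 3.1 and 3.2 hold, and let $\Psi=\emptyset$. Suppose that $a(1-\eta)^{3/2}>5\eta$, or that $f(t)=\eta t+u$ for a fixed $u\in\mathbb H$. Then $\|t_r\|\to\infty$.*

*Proof.* By Lemma 2.2(i) there are points $q_r$ with $-\delta_rFq_r\in\vartheta Aq_r$. Put $M_r=\|Fq_r\|$. If $M_r$ were bounded along a subsequence, then so would be $q_r$, and Lemma 2.2(ii) would give a solution. Thus $M_r\to\infty$. It suffices to prove

$$\liminf\|Fy_r\|/M_r>0,\tag{3.4}$$

since then $\|y_r\|\to\infty$, and $t_{r+1}=y_r-\delta_rFy_r$ escapes too.

**Case 1: $a\mu^{3/2}>4$.** Put $s=\sqrt{1-\eta^2}\ge\sqrt\mu$ and $\theta=1/(as)$, so that $1/a\le\theta<\mu/4$. The contraction inequality gives

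$$2\langle Fx-Fq,x-q\rangle\ge s^2\|x-q\|^2+\|Fx-Fq\|^2\ge2s\|x-q\|\,\|Fx-Fq\|.$$

Together with the monotonicity of $A$, this yields

$$e-\delta_rFx\in\vartheta Ax\quad\Longrightarrow\quad s\delta_r\|Fx-Fq_r\|\le\|e\|.\tag{3.5}$$

Taking $x=q_{r-1}$ and $e=(\delta_r-\delta_{r-1})Fq_{r-1}$, we obtain

$$M_{r-1}/M_r\le1+(\theta+o(1))\delta_r.\tag{3.6}$$

Define a comparison sequence by $x_0=0$ and

$$\hat v_r:=(x_{r-1}-x_r-\delta_rFx_r)/\vartheta\in Ax_r.$$

Let $V_r=\|x_r-x_{r-1}\|$ and $\Pi_r=V_r/(s\delta_rM_r)$. By (3.5),

$$\|Fx_r-Fq_r\|\le\Pi_rM_r.\tag{3.7}$$

The inequality $\langle\hat v_r-\hat v_{r-1},x_r-x_{r-1}\rangle\ge0$ gives

$$(1+\mu\delta_r)V_r\le V_{r-1}+|\delta_{r-1}-\delta_r|\,(1+\Pi_{r-1})M_{r-1}.$$

Divide by $s\delta_rM_r$, and use (3.6) and $\delta_{r-1}/\delta_r\le1+(\theta+o(1))\delta_r$. We get

$$\Pi_r\le\big(1-(\mu-3\theta+o(1))\delta_r\big)\Pi_{r-1}+(\theta+o(1))\delta_r.$$

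Hence $\limsup\Pi_r\le\theta/(\mu-3\theta)<1$. In particular $\|Fx_r\|=O(M_r)$, and both $V_r$ and $\|\hat v_r\|$ are $O(\delta_rM_r)$.

Next we compare $y_r$ with $x_r$. We have

$$\begin{aligned}w_r-x_r-\vartheta_r\hat v_r={}&(I-\delta_{r-1}F)y_{r-1}-(I-\delta_{r-1}F)x_{r-1}\\&+\iota_r+(\delta_rFx_r-\delta_{r-1}Fx_{r-1})+(\vartheta-\vartheta_r)\hat v_r,\end{aligned}$$

and the second line is $o(\delta_rM_r)$. Put $\Delta_r=\|y_r-x_r\|/M_r$. By (3.1), (3.6) and the convexity of the square,

$$\Delta_r^2\le\big((1-\tfrac\mu2\delta_r)\Delta_{r-1}+o(\delta_r)\big)^2+O(\delta_r^2)\le(1-\tfrac\mu2\delta_r)\Delta_{r-1}^2+o(\delta_r).$$

Thus $\Delta_r\to0$, and (3.4) follows from (3.7).

**Case 2: $a\mu^{3/2}\le4$.** We claim that $F$ has a Lipschitz constant $L_F<\mu(1+a\mu)$. If $f(t)=\eta t+u$, take $L_F=\mu$. Otherwise $5\eta<4$, so $a\mu^2>5\eta\sqrt\mu\ge2\eta$, and $L_F=1+\eta$ works.

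Since $a<\infty$, we may enlarge $r_1$ so that $\delta_r$ decreases for $r\ge r_1$. Apply (3.2) with $x=q_N$ and $v=-\delta_NFq_N/\vartheta$. Here $\|y_{r_1}-q_N\|=O(M_N)$, $\sqrt N\|v\|=o(M_N)$, and

$$\|\delta_{r-1}Fx+\vartheta_rv\|\le\big(\delta_{r-1}-\delta_N+\delta_{r-1}|1-\vartheta_r/\vartheta|\big)M_N.$$

By (3.3),

$$\limsup_{N\to\infty}\frac{\|y_N-q_N\|}{M_N}\le\frac1\mu-\frac a{1+a\mu}=\frac1{\mu(1+a\mu)}<\frac1{L_F}.$$

This proves (3.4). $\square$

The next result shows what a counterexample with $a\le1$ requires: a nonzero operator $X$, and arbitrarily small values of $A$.

**Proposition 3.7.** *Let Assumptions 3.1 and 3.2 h, with $\Psi=\emptyset$, $a<\infty$ and $a(2\eta-1)<1$. If $0\notin\overline{\operatorname{ran}}A$, or if $X=0$, then $\|t_r\|\to\infty$.*

*Proof.* Let $v^*$ be the element of least norm in $\overline{\operatorname{ran}}A$. Apply (3.2) and (3.3) to a fixed pair $(x,v)$, and then take the infimum over $v$. This gives

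$$\limsup\delta_r\|y_r\|\le\frac{a\vartheta\|v^*\|}{1+a\mu}.\tag{3.8}$$

Suppose that $v^*\ne0$, and put $\theta_r=-\langle y_r,v^*\rangle/\|v^*\|$. Since $\langle v_r,v^*\rangle\ge\|v^*\|^2$,

$$\theta_r\ge(1-\delta_{r-1})\theta_{r-1}+\vartheta\|v^*\|\Big(1-\frac{a\eta}{1+a\mu}\Big)-o(1).$$

The last bracket is positive and $\delta_r\to0$, so $\theta_r\to\infty$.

Now suppose that $v^*=0$ and $X=0$. Then $v_r\in Ay_r$ and $\vartheta_r-\vartheta_{r-1}=\sigma_{r-1}$. Put $V_r=\|y_r-y_{r-1}\|$. By (3.8), $\delta_rFy_r\to0$, so $\vartheta_r\|v_r\|\le V_r+o(1)$. Monotonicity gives

$$V_r\le\|w_r-w_{r-1}\|+\sigma_{r-1}\|v_{r-1}\|\le(1-\mu\delta_{r-1})V_{r-1}+o(\delta_r)+C'\sigma_{r-1}(1+V_{r-1}).$$

For large $r$, the quantity $\max\{V_r,1\}$ grows by a factor of at most $1+2C'\sigma_{r-1}$ per step, so it is bounded. Lemma 2.3 then gives $V_r\to0$, and hence $v_r\to0$. By Lemma 2.2(ii), $\{y_r\}$ has no bounded subsequence. $\square$

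### 3.2. Construction of a recurrent orbit

The construction has three parts. First, the contraction compensates for the damping of a slow rotation, so that one coordinate completes an exact loop. Second, just before this loop closes, a burst in the residual lets us steer all earlier coordinates to a target. Third, these manoeuvres violate monotonicity slightly, and we repair this with an auxiliary oscillation that is too small to trigger the step rule.

For $\operatorname{Re}\nu>-1$ and $\omega\in\mathbb R$, put

$$\Phi(\nu,\omega)=\int_0^1\tau^\nu e^{\mathrm i\omega\tau}\,d\tau.$$

We shall use the condition

$$\Phi(\nu,\omega)=0\ \text{ and }\ |1-\nu/a|<\eta\quad\text{for some }\nu\in\mathbb C,\ \omega\in\mathbb R.\tag{Z}$$

**Lemma 3.8.** *There is an absolute constant $c_0>0$ such that (Z) holds whenever $(1+a)(1-\eta)^{3/2}<c_0$.*

*Proof.* We first find large zeros. Substitute $\nu=-\mathrm i\omega+p\sqrt\omega$ and $\tau=e^{-s/\sqrt\omega}$. By dominated convergence, as $\omega\to\infty$,

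$$\sqrt\omega\,e^{-\mathrm i\omega}\Phi(\nu,\omega)\to\int_0^\infty e^{-ps+\mathrm is^2/2}ds=\sqrt{\tfrac\pi2}\,e^{\mathrm i\pi/4}e^{\mathrm ip^2/2}\operatorname{erfc}\Big(\frac p{1-\mathrm i}\Big)$$

locally uniformly on $\operatorname{Re}p>0$. The function $\operatorname{erfc}$ has the zero $-1.3548\ldots+1.9914\ldots\mathrm i$ [17, §7.13(ii)], which corresponds to $\operatorname{Re}p>0.6$.

By Hurwitz's theorem, for every large $\omega$ there is a zero $\nu$ with $\operatorname{Re}\nu\ge\sqrt\omega/2$ and $|\nu|\le2\omega$. Take $\omega=a^{2/3}/4$. For all $a$ exceeding some absolute constant $a_0\ge1$, we obtain

$$|1-\nu/a|^2\le1-\sqrt\omega/a+4\omega^2/a^2=1-\tfrac14a^{-2/3}.\tag{3.9}$$

To find small zeros, put

$$\Gamma=\int_0^{2\pi}\frac{\sin s+\mathrm i(1-\cos s)}s\,ds=1.41815\ldots+2.43765\ldots\mathrm i.$$

Apply the bound $|e^w-1-w|\le|w|^2/2$, valid for $\operatorname{Re}w\le0$, to $w=\nu\log\tau+\mathrm ih\tau$. For $\operatorname{Re}\nu\ge0$, integration gives

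$$\Big|\Phi(\nu,2\pi+h)-\frac{h-\Gamma\nu}{2\pi}\Big|\le2|\nu|^2+\frac{h^2}3.$$

Let $0<h\le1/500$. On the circle $|\nu-h/\Gamma|=h/300$, the linear term has modulus greater than $0.0014h$, while the error is at most $0.6h^2\le0.0012h$. Rouché's theorem gives a zero with

$$|\nu-h/\Gamma|<h/300.\tag{3.10}$$

It satisfies $\operatorname{Re}\nu\ge h/6$ and $|\nu|\le h$. For $a\le a_0$, take $h=a/(500a_0)$. Then $|1-\nu/a|^2\le1-1/(2000a_0)$.

Together with (3.9), this gives for every $a$ a zero with $|1-\nu/a|\le1-c(1+a)^{-2/3}$, where $c>0$ is absolute. Take $c_0=c^{3/2}$. $\square$

From now on, put $\vartheta_r=\vartheta_1+\sum_{j<r}\sigma_j$, $\vartheta=\lim\vartheta_r$ and $\delta_0=0$. We shall verify that these are the steps the algorithm selects.

**Lemma 3.9.** *Let Assumption 3.2 hold with $a<\infty$, and let $\nu,\omega$ satisfy (Z). Put $\lambda=N^{-2}+\mathrm i\omega/(\vartheta N)$. For every large $N$ there is $\zeta\in\mathbb C$ with $|\zeta|<\eta$ such that the solution of*

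$$(1+\vartheta_r\lambda)x_r=(1-\delta_{r-1}+\delta_{r-1}\zeta)x_{r-1}+\vartheta_r,\qquad x_0=0,$$

*satisfies $x_N=0$. Moreover, $|x_r|=O(\sqrt N)$ uniformly for $|r-N|\le\sqrt N$.*

*Proof.* We have

$$x_N=\sum_{r=1}^N\vartheta_r\prod_{j=r}^N(1+\vartheta_j\lambda)^{-1}\prod_{j=r}^{N-1}\big(1-\delta_j(1-\zeta)\big).$$

For $|\zeta|<1$, each summand has modulus at most $\vartheta$. As $r/N\to\tau\in(0,1]$, it tends to $\vartheta e^{-\mathrm i\omega(1-\tau)}\tau^{a(1-\zeta)}$. Hence the polynomials $x_N/(\vartheta N)$ converge boundedly, and so locally uniformly, to $e^{-\mathrm i\omega}\Phi(a(1-\zeta),\omega)$ on the unit disc.

The limit vanishes at $\zeta=1-\nu/a$. It is not identically zero, because $s\Phi(s,\omega)\to e^{\mathrm i\omega}$ as $s\to+\infty$. Hurwitz's theorem provides $\zeta$.

Finally, $|x_r|\le\vartheta r$, so the recursion gives $|x_r-x_{r-1}|=O(1)$ for $r\le2N$. This proves the last assertion. $\square$

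The next lemma supplies the burst: an almost monotone proximal orbit that starts at rest and returns to rest at high speed.

**Lemma 3.10.** *Let $\varsigma,H>0$ and $n\in\mathbb N$. There is a finitely supported sequence $\{g_i\}_{i\in\mathbb Z}$ in a Euclidean space, with $g_i=0$ for $i\ge0$, such that $d_i=g_{i-1}-g_i$ satisfies*

$$\langle d_i-d_j,g_i-g_j\rangle\ge-\varsigma\quad(i,j\in\mathbb Z),\qquad\|d_i\|\ge H\quad(-n\le i\le-1).$$

*Proof.* We first build one block. Fix $T\in\mathbb N$. Put $\varphi_i=(4-|i|/T)_+$, and define

$$\chi_i=0\quad(i\le-4T),\qquad\chi_i=(\chi_{i-1}+\varphi_i-1)_+\quad(i>-4T).$$

Since $\sum\varphi_i=16T$, we have $8T\le\chi_{4T}\le16T$. Afterwards $\chi_i$ decreases by one per step until it reaches zero.

Translate both sequences so that $\chi_{-1}$ is the last positive term. They are then supported in $[-24T+1,-1]$, and $\chi_{i-1}-\chi_i=1$ for $-T\le i\le-1$. Put $\psi_i=\sqrt T\varphi_i+\chi_i/\sqrt T$, so that $|\psi_{i+1}-\psi_i|\le4/\sqrt T$.

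The number $m_i=\chi_{i-1}-\chi_i+\varphi_i$ is at most $1$, with equality when $\chi_i>0$. Thus $(m_i-m_j)(\chi_i-\chi_j)\ge0$. Writing $\chi_i'=\chi_{i-1}-\chi_i$, we obtain

$$(\chi'_i-\chi'_j)(\chi_i-\chi_j)\ge-(\varphi_i-\varphi_j)(\chi_i-\chi_j)\ge-\tfrac14(\psi_i-\psi_j)^2.\tag{3.11}$$

For $P\in\mathbb N$, define

$$h_i=\big(\sqrt{1-(m-1)/P}\;\psi_{i+m}\big)_{m=1}^P\in\mathbb R^P,\qquad h'_i=h_{i-1}-h_i.$$

Then

$$\|h_i'\|^2\le\sum_{l\ge i}(\psi_l-\psi_{l+1})^2\le16\min\{24,|i|/T\},\tag{3.12}$$

and

$$\|h_{i-1}-h_{j-1}\|^2-\|h_i-h_j\|^2=(\psi_i-\psi_j)^2-\frac1P\sum_{m=1}^P(\psi_{i+m}-\psi_{j+m})^2.$$

The left side equals $2\langle h_i'-h_j',h_i-h_j\rangle+\|h_i'-h_j'\|^2$. By (3.11), the block $g_i=(\chi_i,h_i)$ therefore satisfies

$$\langle d_i-d_j,g_i-g_j\rangle\ge-\|h_i'\|^2-\|h_j'\|^2-2\|\psi\|_{\ell^2}^2/P.\tag{3.13}$$

Now take the orthogonal sum of $J$ blocks. In each, choose $P$ so that $2\|\psi\|^2_{\ell^2}/P\le1/J$. Choose the values of $T$ successively, with $T_1\ge n$ and $T_{l+1}\ge JR_l$. Here $R_l$ is increasing and so large that the first $l$ blocks and their differences vanish for $|i|>R_l$.

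Fix $i$, and let $l$ be the least index with $|i|\le R_l$, if there is one. By (3.12), earlier blocks contribute nothing to the sum of the $\|h_i'\|^2$, block $l$ contributes at most $384$, and each later block at most $16/J$. Summing (3.13) therefore gives the lower bound $-801$.

On the other hand, $\|d_i\|^2\ge J$ for $-n\le i\le-1$. Multiply the sequence by $\sqrt{\varsigma/801}$ and take $J\ge801H^2/\varsigma$. $\square$

**Theorem 3.11.** *Fix any parameters satisfying Assumption 3.2 with $a<\infty$, and let $\eta<1$ satisfy (Z). This includes the case $(1+a)(1-\eta)^{3/2}<c_0$. Then on $\mathbb H=\ell^2$ there are a cocoercive $X$, a maximal monotone $Y$, an affine $\eta$-contraction $f$ and starting points with the following properties:*

(i) *$\Psi=\emptyset$;*

(ii) *every point of some infinite-dimensional closed subspace is a strong cluster point of the sequence $\{t_r\}$ generated by Algorithm 1.*

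*Proof.* We work in the separable space

$$\mathbb H=\mathbb R\oplus E\oplus G\oplus U.$$

Here $E=\ell^2(\mathbb C)$ is regarded as a real space, $G=\bigoplus_kG_k$ with Euclidean spaces $G_k$ chosen below, and $U$ has an orthonormal basis $\{u_r\}$. Superscripts denote components. Choose targets $e_k\in E$, supported on the first $k-1$ coordinates, such that every point of $E$ is a cluster point of $\{e_k\}$.

**Step 1: Constants.** Put $\varrho=1.01$ and $\kappa_r=1/(1-\delta_r)$. Choose $K\ge6$ with $K\vartheta_1\ge2\sup\kappa_r$, and put $Q=4K\vartheta/\epsilon$. Since $r\delta_r\to a\in(0,\infty)$, there are $\Lambda,\Lambda'>0$ such that $\xi_r^0=\Lambda/(r+100)$ satisfies

$$\varepsilon_r+\varpi_r\le\frac{\vartheta_1}{100\vartheta}\xi_r^0\quad(r\ge1),\qquad\Lambda'\delta_{r-1}\ge(Q+1)\xi_r^0\quad(r\ge2).\tag{3.14}$$

Fix $r_0\ge2$ such that $\delta_r\le10^{-3}$ and $2\kappa_r\vartheta_{r+1}^2\le\frac52\vartheta_r^2$ for $r\ge r_0$. Finally, define $o_0=0$ and

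$$o_r=(1-\mu\delta_{r-1})o_{r-1}+\varepsilon_r+\varpi_r.$$

By Lemma 2.3, $o_r\to0$.

**Step 2: Loops and controls.** We construct $b=(b_k)\in E$, diagonal operators $D=\operatorname{diag}(\lambda_k)$ and $Z=\operatorname{diag}(\zeta_k)$, and controls $p_r\in E$ for the recursion

$$(I+\vartheta_rD)x_r=(1-\delta_{r-1})x_{r-1}+\delta_{r-1}Zx_{r-1}+\vartheta_r(b+p_r),\qquad x_0=0.\tag{3.15}$$

Stage $k$ fixes $b_k$, $\lambda_k$, $\zeta_k$, a time $N_k$ and one control supported on the first $k-1$ coordinates. All other controls are zero. Put $N_0=1$, suppose that the earlier stages are complete, and set

$$b_k=2^{-k}/N_{k-1},\qquad\ell_k=\vartheta_1b_k/(2Q).$$

*Choice of the control.* For $m<k$ we have $\operatorname{Re}\lambda_m\ge N_{k-1}^{-2}$ and $\vartheta|\lambda_m|\le10^{-3}$, by (a) below. Without further controls, the first $k-1$ coordinates of (3.15) are therefore bounded in $r$.

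Let $N-n$ be later than $r_0$ and all previous controls. Solve these coordinates backwards from the value $e_k$ at time $N$. Each backward step satisfies $\|x_{r-1}\|\le1.004(\|x_r\|+\vartheta)$. Hence a single control $p_{N-n}$ makes these coordinates equal to $e_k$ at time $N$, and

$$\|p_{N-n}\|\le C_k1.004^n,$$

with $C_k$ independent of $n$ and $N$. Fix $n$ so large that, for every such $N$,

$$N_{k-1}\|p_{N-n}\|\le\ell_k\varrho^n.\tag{3.16}$$

*Choice of the burst.* Apply Lemma 3.10 with $\varsigma=\vartheta\ell_k^2/2$, $H=2Q\ell_k\varrho^n$ and $2n$ in place of $n$. We obtain sequences $g^k,d^k$ in a space $G_k$, with $g^k$ supported in $[-R,-1]$ for some $R\ge2n$. Put

$$W_k=[N-R,N+2],\qquad I_k=[N-\sqrt N,N+\sqrt N],$$

$$\xi^k_r=\ell_k\max\big\{\varrho^{-\operatorname{dist}(r,W_k)},\ \varrho^{\,n-|r-N+n|}\big\}.$$

*Choice of the time.* Take $N=N_k$ large, take $\lambda_k,\zeta_k$ from Lemma 3.9, and use the control $p_{N-n}$ above. We require the following.

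(a) $\vartheta|\lambda_k|\le10^{-3}$ and $W_k\subset I_k$. The interval $I_k$ lies to the right of $r_0$ and of all earlier intervals, and $\xi_r^k\le\xi_r^0$ for $r\notin I_k$.

(b) The $k$th coordinate of (3.15) satisfies $x_N^{(k)}=0$ and $|\lambda_k|(|x_r^{(k)}|+o_r)\le b_k/2$ for $r\in I_k$.

(c) Suppose that $\tilde d_r\in G_k$ vanishes off $W_k$, and that on $W_k$

$$\|\tilde d_r-d^k_{r-N}\|\le\delta_{r-1}\max_i\|g_i^k\|+\varepsilon_r+\varpi_r.$$

Then $\|\tilde d_r\|\ge Q\ell_k\varrho^n$ for $N-2n\le r<N$, and for all $r,j$,

$$\langle\tilde d_r/\vartheta_r-\tilde d_j/\vartheta_j,\ g^k_{r-N}-g^k_{j-N}\rangle\ge-\ell_k^2.$$

All three hold for large $N$. In (a), $\xi_r^k$ decays exponentially in $|r-N|$. Property (b) follows from Lemma 3.9 and $|\lambda_k|=O(1/N)$. Property (c) follows by continuity, since $g^k$ was fixed before $N$ and $\vartheta_r\to\vartheta$.

After all stages, put $\xi_r=\sup_{k\ge0}\xi_r^k$. This equals $\max\{\xi_r^0,\xi_r^k\}$ on $I_k$ and $\xi_r^0$ elsewhere. Each sequence $\xi^k$ has consecutive ratios in $[\varrho^{-1},\varrho]$, and therefore

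$$\varrho^{-1}\le\xi_{r+1}/\xi_r\le\varrho.\tag{3.17}$$

**Step 3: The orbit.** Define the affine $\eta$-contraction

$$f(s,x,g,u)=(\Lambda',Zx,0,0).$$

For a large number $B$, start from $t_{-1}=t_0=t_1=(B^{r_0},0,0,\xi_1u_1)$. Recursively, define $w_r$ as in Algorithm 1, define $y_r$ by

$$y_r^{\mathbb R}=\begin{cases}B^{r_0-r},&r<r_0,\\0,&r\ge r_0,\end{cases}\qquad y_r^E=(I+\vartheta_rD)^{-1}\big(w_r^E+\vartheta_r(b+p_r)\big),$$

$$y_r^{G_k}=g^k_{r-N_k},\qquad y_r^U=\kappa_r\xi_{r+1}u_{r+1},$$

and define $t_{r+1}$ by (1.3). Then $t_r^U=\xi_ru_r$. Since $\|(I+\vartheta_rD)^{-1}\|\le1$, comparison with (3.15) gives

$$\|y_r^E-x_r\|\le o_r.\tag{3.18}$$

Finally, put

$$X_r=K(2\xi_ru_r+3\xi_{r+1}u_{r+1}),\qquad z_r=y_r-\vartheta_rX_r,\qquad v_r=(w_r-y_r)/\vartheta_r.$$

Outside $U$, the components of $z_r$ and $y_r$ agree. In $U$,

$$z_r^U=-K\vartheta_r(2\xi_ru_r+\gamma_r\xi_{r+1}u_{r+1}),\qquad\gamma_r=3-\frac{\kappa_r}{K\vartheta_r}\in[\tfrac52,3].\tag{3.19}$$

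By (3.17), $\|X_r\|\le4K\xi_r$ and $\|z_r^U\|\le4K\vartheta\xi_r$. Below we write $\Sigma=\xi_r^2+\xi_j^2$.

**Step 4: The operator $X$.** If $|r-j|\ge2$, then $\langle X_r-X_j,t_r-t_j\rangle=2K\Sigma$. If $j=r+1$, this product equals $K(2\xi_r^2-\xi_{r+1}^2)\ge0.4K\Sigma$. By (3.14), replacing $t$ by $w$ changes it by at most $0.08K\Sigma$. Thus, for $r\ne j$,

$$\langle X_r-X_j,w_r-w_j\rangle\ge0.32K\Sigma\ge\frac{\|X_r-X_j\|^2}{100K}.$$

The coordinates of $z_j^U$ are nonpositive, so for all $r,j$,

$$\langle X_r,w_r-z_j\rangle\ge\langle X_r,w_r\rangle\ge K\xi_r^2\ge\frac{\|X_r\|^2}{100K}.$$

The assignment $w_r\mapsto X_r$, $z_r\mapsto0$ is therefore well defined and $1/(100K)$-cocoercive. Let $X$ be its extension from Lemma 2.2(iv).

**Step 5: The operator $Y$.** We show that $\langle v_r-v_j,z_r-z_j\rangle\ge0$ for $r<j$ by estimating its four components.

*The component $U$.* Put $\bar v_r=(\xi_ru_r-\kappa_r\xi_{r+1}u_{r+1})/\vartheta_r$, so that $v_r^U=\bar v_r+\iota_r^U/\vartheta_r$. By (3.17) and (3.19),

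$$\langle\bar v_r,z_r\rangle=K(\kappa_r\gamma_r\xi_{r+1}^2-2\xi_r^2)\ge0.45K\xi_r^2.$$

The cross terms vanish unless $j=r+1$. In that case, for $r\ge r_0$,

$$\langle\bar v_r,z_{r+1}\rangle+\langle\bar v_{r+1},z_r\rangle=K\xi_{r+1}^2\Big(2\kappa_r\frac{\vartheta_{r+1}}{\vartheta_r}-\gamma_r\frac{\vartheta_r}{\vartheta_{r+1}}\Big)\le0.$$

By (3.14), the inertial terms cost at most $0.08K\Sigma$. Hence $U$ contributes at least $0.37K\Sigma\ge2\Sigma$, except for the finitely many pairs $(r,r+1)$ with $r<r_0$. For these pairs the contribution is bounded below independently of $B$.

*The component $E$.* Here $v_r^E=Dy_r^E-b-p_r$. Completing the square in each coordinate shows that the contribution is at least

$$-\sum_m\frac{|p_r^{(m)}-p_j^{(m)}|^2}{4\operatorname{Re}\lambda_m}\ge-\sum_m\frac{|p_r^{(m)}|^2+|p_j^{(m)}|^2}{2\operatorname{Re}\lambda_m}\ge-\Sigma.$$

The last inequality uses (3.16), together with $\xi_r\ge\ell_k\varrho^n$ at the control time of stage $k$.

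*The component $G$.* The vector $\iota_r$ is a linear combination of $t_r,t_{r-1},t_{r-2}$, so $\iota_r^{G_k}$ vanishes off $W_k$. Thus $\tilde d_r=(w_r-y_r)^{G_k}$ satisfies the hypotheses of (c). The space $G_k$ contributes zero unless $r$ or $j$ lies in $W_k$, and otherwise at least $-\ell_k^2$. The windows $W_k$ are disjoint and $\xi_r\ge\ell_k$ on $W_k$. Hence $G$ contributes at least $-\Sigma$.

*The component $\mathbb R$.* It contributes zero if $r\ge r_0$. As $B\to\infty$, the number $v_r^{\mathbb R}$ is asymptotic to a positive multiple of $B^{r_0-r+1}$ for $r\le r_0$, and it stays uniformly bounded for $r>r_0$. For $r<r_0$, the contribution therefore tends to $+\infty$, uniformly in $j>r$. Choose $B$ so large that it is positive and compensates for the exceptional pairs, and that $\vartheta_rv_r^{\mathbb R}\ge Q\xi_r^0$ for $r\le r_0$.

The set $\{(z_r,v_r)\}$ is now monotone. Let $Y$ be a maximal monotone extension.

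**Step 6: The algorithm follows this orbit.** We claim that

$$\|w_r-z_r\|\ge Q\xi_r\qquad(r\ge1).\tag{3.20}$$

If $\xi_r=\xi_r^0$, this follows from the component $\mathbb R$, by (3.14) and the choice of $B$. Otherwise $r\in I_k$ and $\xi_r=\xi_r^k$ for some $k\ge1$.

If $\xi_r^k\le\ell_k$, then (b) and (3.18) give

$$|w_r^{(k)}-z_r^{(k)}|=\vartheta_r|\lambda_ky_r^{(k)}-b_k|\ge\vartheta_1b_k/2=Q\ell_k.$$

If $\xi_r^k>\ell_k$, then $N_k-2n<r<N_k$, and (c) applies. This proves (3.20).

It follows that

$$\frac{\epsilon\rho_r\|w_r-z_r\|}{\|Xw_r-Xz_r\|}\ge\frac{\epsilon Q}{4K}=\vartheta\ge\vartheta_r+\sigma_r.$$

Moreover,

$$w_r-\vartheta_rXw_r=z_r+\vartheta_rv_r\in(I+\vartheta_rY)z_r,\qquad z_r-\vartheta_r(Xz_r-Xw_r)=y_r.$$

By induction, Algorithm 1 generates exactly the prescribed points and steps.

**Step 7: Cluster points.** At time $N_k$, the first $k-1$ coordinates of $x_{N_k}$ equal those of $e_k$, and its $k$th coordinate is zero. For $m>k$, its $m$th coordinate has modulus at most $\vartheta N_kb_m\le\vartheta2^{-m}$. The components of $y_{N_k}$ in $\mathbb R$ and $G$ vanish, and

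$$\|y_{N_k}^U\|\le\kappa_{N_k}\max\{\xi_{N_k}^0,\ell_k\}\to0.$$

By (3.18), $\|y_{N_k}-e_k\|\to0$. Along any subsequence on which $e_k$ converges, $t_{N_k+1}=y_{N_k}-\delta_{N_k}Fy_{N_k}$ has the same limit. This proves (ii), with the subspace $E$.

In particular $\{t_r\}$ is unbounded, so (i) follows from Lemma 3.5. $\square$

**Corollary 3.12.** *Fix parameters satisfying Assumption 3.2. Algorithm 1 escapes for every Hilbert space, every problem (1.1) without solutions, every contraction and all starting points if and only if $a=\infty$. For $\delta_r=(r+1)^{-\gamma}$ with $0<\gamma\le1$, this means $\gamma<1$.*

*Proof.* If $a=\infty$, apply Theorem 3.6. If $a<\infty$, apply Theorem 3.11 with $\eta$ close to $1$. $\square$

## 4. Numerical example

We evaluate the conditions for the weights used in Example 4.1 and in the image recovery experiment of [1]. No simulation is involved.

**Example 4.1.** Let $\delta_r=1/(1000r+1)$, so that $a=10^{-3}$. Take $h=a\operatorname{Re}\Gamma<1/500$ in (3.10). The resulting zero satisfies

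$$\Big|1-\frac\nu a\Big|\le\frac{\operatorname{Im}\Gamma}{|\Gamma|}+\frac{\operatorname{Re}\Gamma}{300}<0.8645+0.0048<0.87.$$

Thus (Z) holds with $\eta=0.87$. Table 1 lists the consequences, which are valid for all other parameters satisfying Assumption 3.2.

**Table 1.** Algorithm 1 with $\delta_r=1/(1000r+1)$ and $\Psi=\emptyset$.

| Operators | Contraction | Behaviour | Reference |
|---|---|---|---|
| Any satisfying Assumption 3.1 | Constant, or $f(t)=t/2$ as in [1] | Escape | Theorem 3.6 |
| $X=0$ | Any | Escape | Proposition 3.7 |
| $0\notin\overline{\operatorname{ran}}(X+Y)$ | Any | Escape | Proposition 3.7 |
| Suitable $X,Y$ in $\ell^2$, with $X$ cocoercive | Suitable affine $0.87$-contraction | Cluster points fill an infinite-dimensional subspace | Theorem 3.11 |

**Remark 4.2.** The particular contraction used in [1] is safe, but the class of contractions allowed by its convergence theorem is not. Decreasing $\epsilon$ or $\vartheta_1$, or removing the inertial terms, does not restore the guarantee.

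## 5. Conclusions

For weights with $1/\delta_{r+1}-1/\delta_r\to1/a$, Algorithm 1 escapes on every problem without solutions when $a(1-\eta)^{3/2}>5\eta$. In infinite dimensions it can fail to escape when $(1+a)(1-\eta)^{3/2}<c_0$. The exponent $3/2$ is therefore optimal.

We have not determined the exact boundary between these two regions. The counterexample uses infinitely many dimensions, and its steps satisfy $\vartheta_rL>1$ without the adaptive rule detecting it. We do not decide whether the same threshold holds in finite dimensions or under the additional restriction $\sup_r\vartheta_rL<1$.
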